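# Overlapping Community Detection without Pure Series in Mixed Membership Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mixed membership stochastic block vector autoregression (MMSB-VAR(p)) of Xu (2026), a series enters each interaction through the groups it draws in $M$ multinomial trials. We ask what the number of trials does. With one trial, memberships are known to be unidentified unless every group contains a pure series. We prove that a second trial removes this requirement. With $k$ groups, $k^2+1$ series in general position identify the memberships, the connectivity matrix and $M$, even if all their membership vectors lie in one small ball. Fewer than $k^2$ series do not. For $k\ge3$ the number of trials may be random, and its law is identified too. We then construct estimators from a single panel. For long panels they recover the memberships at the optimal rate, and the connectivity matrix at the rate of an oracle that knows every membership.

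Keywords: Vector autoregression, Community detection, Mixed membership model, Identification, Spectral embedding

JEL Codes: C32, C38, C55

## 1 Introduction

A large panel of time series is often summarized by the network of its spillovers, and that network by its groups. Guðmundsson and Brownlees (2021) formalized this by drawing the coefficients of a vector autoregression from a stochastic block model. Xu (2026) lets the groups overlap. Each series $i$ has a stickiness vector $\pi_i$ of weights on $k$ groups. It draws groups from a multinomial distribution with parameter $\pi_i$, and an indicator records which groups were drawn.

This construction contains a parameter that is absent from the model of Airoldi et al. (2008): the number $M$ of trials. Lemma 1 of Xu (2026) sets $M$ aside as a scalar factor in the expected coefficient matrix, and the simulations there use one trial. Because of the indicator, however, $M$ is not a scalar factor. We ask whether it changes what can be learned about the groups.

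It removes the main obstacle to identification. With one trial, the expected membership vectors lie in a flat simplex, and many linear maps keep them inside it. The usual remedy is to assume that each group has a *pure* series, one that belongs to that group alone. This is hard to defend for diversified firms or common words. With two or more trials, the vectors lie on a curved hypersurface. We prove that the only invertible linear maps that carry a piece of it into a hypersurface of the same family are relabelings of the groups.

Let $N$ be the number of series, $T$ the sample size and $d$ the order of the expected degree. Our results need no pure or nearly pure series.

1. For almost every stickiness matrix, the memberships, the connectivity matrix $B$ and $M$ are identified when $N\ge k^2+1$, and the model is unidentified when $k\le N<k^2$. For $k\ge3$, an unknown bounded law for $M$ is also identified from finitely many series, unless $M$ is identically one (Theorem 1).
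2. A two-step algorithm estimates the stickiness vectors with mean squared error $O_p(1/d+N/T)$ (Theorem 2).
3. For long panels, a refinement estimates $B$ with relative error $O_p((Nd)^{-1/2})$. It also recovers the groups of every series when nonzero weights are bounded away from zero (Theorem 3). The rates $1/d$ and $(Nd)^{-1/2}$ are optimal (Theorem 4).

Three lines of earlier work are relevant. The first is group detection in panels. The term $N/T$ appears for single memberships in Guðmundsson and Brownlees (2021) and, up to logarithms, in Martin et al. (2026), who also obtain exact recovery for $T\gtrsim N^2\log^2N$. The misclustering bound of Xu (2026) contains $N^3/T$. None of these papers estimates stickiness vectors.

The second is mixed membership networks with one trial. Mao, Sarkar and Chakrabarti (2021) show that pure nodes are necessary for identification when the entries of $B$ lie in $(0,1)$. Jin, Ke and Luo (2024) and Zhang, Levina and Zhu (2020) assume them. The main alternatives require memberships to be widely scattered (Huang and Fu, 2019) or Dirichlet distributed (Anandkumar et al., 2014). In the degree-corrected model with pure nodes and comparable degrees, the minimax rate for $B$ is $d^{-1/2}$ up to logarithms (Jiang and Fan, 2024). Noskov and Panov (2023) obtain faster rates, without degree correction, from many pure nodes. We show that with several trials none of these assumptions is needed, even for the oracle rate.

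The third is nonlinear latent structure. Athreya et al. (2021) study graphs whose latent positions lie on a curve. Yang et al. (2020) use the sum-to-one constraint to remove nonlinearities applied after mixing, and we use a similar functional equation. In their setting the linear ambiguity remains, whereas here the nonlinearity precedes the mixing and removes it. Fitting a polynomial equation with debiased moments is an idea from adjusted least squares (Usevich and Markovsky, 2016).

Sections 2 and 3 define the model, Section 4 gives the algorithm and Section 5 states the results. Section 6 solves the smallest case by hand, and Section 7 concludes. Appendix A contains the proofs, and Appendix B states the published results they use.

### 1.1 Notation

Points of $\mathbb C^k$ are row vectors. We write $\Delta$ for the probability simplex and $H=\{s\in\mathbb C^k:\sum_as_a=1\}$. Open sets and null sets in $\Delta$ refer to its dimension $k-1$. The letter $Q$ denotes a $k\times k$ permutation matrix. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral (or Euclidean) and Frobenius norms, and $x^\alpha$ is a monomial of degree $|\alpha|$. Constants $c,C>0$ do not depend on $N$ or $T$. "With high probability" means with probability tending to one. To *clip* a vector is to project it onto the ball of radius $L$, where $L$ is a fixed tuning constant.

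## 2 The Mixed Membership Model

### 2.1 The Block Model with Several Trials

We follow Definition 1 and Section 6.1 of Xu (2026), reading the indicator coordinatewise. We also allow the number of trials to be random.

Let $\nu$ be a finitely supported law on $\{1,2,\dots\}$, with largest support point $m$. Let $\Pi$ be an $N\times k$ matrix with rows $\pi_i\in\Delta$. A $k\times k$ matrix $B$ is *admissible* if it is invertible, has positive entries, and satisfies $zB\tilde z'<1$ for all zero-one vectors $z,\tilde z$ with at most $m$ ones.

**Definition 1.** *For every ordered pair $(i,j)$, including $i=j$, make fresh independent draws*
$$M,\tilde M\sim\nu,\qquad Z^*\sim Multinomial(M,\pi_i),\qquad \tilde Z^*\sim Multinomial(\tilde M,\pi_j).$$
*Let $Z$ and $\tilde Z$ indicate the positive coordinates of $Z^*$ and $\tilde Z^*$. Then draw $A_{ij}\sim Bernoulli(ZB\tilde Z')$.*

Group $a$ is drawn by series $i$ with probability $g_\nu(\pi_{ia})$, where
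$$g_\nu(t)=1-\sum_{j=1}^m\nu_j(1-t)^j .$$
This polynomial has degree $m$. It satisfies $g_\nu(0)=0$, $g_\nu(1)=1$, $g_\nu(t)\ge t$ on $[0,1]$, and $g_\nu'>0$ on $(-\infty,1)$.

Put $\psi_\nu(s)=(g_\nu(s_1),\dots,g_\nu(s_k))$, and let $\Theta$ have rows $\theta_i=\psi_\nu(\pi_i)$. The edges are independent, with probability matrix
$$P=\Theta B\Theta'. \tag{1}$$
For example, two trials send $\pi_i=(0.9,0.1)$ to $\theta_i=(0.99,0.19)$, which is not a multiple of $\pi_i$.

The unknown law $\nu$ ranges over a family $\mathcal N$ of one of two kinds.

- **Fixed trials:** $k\ge2$, and $\mathcal N$ consists of the point masses $\delta_1,\delta_2,\dots$. We set $q=0$.
- **Random trials:** $k\ge3$, and $\mathcal N$ consists of all laws on $\{1,\dots,\bar M\}$. We set $q=\bar M-1$.

## 3 Methodology

### 3.1 The Vector Autoregression

**Definition 2.** *Draw $A_1,\dots,A_p$ independently from Definition 1, with the same $(\Pi,B,\nu)$. Obtain $W_l$ by giving the edges of $A_l$ independent $Uniform(\underline u,\overline u)$ weights, where $\underline u>0$. Set*
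$$D_l=\mathrm{diag}\big((W_l+W_l')\mathbf 1\big),\qquad \Phi_l=\phi_lD_l^{-1/2}W_lD_l^{-1/2},$$
*where $\phi_l>0$, $\phi=\sum_l\phi_l<1$ and $0^{-1/2}=0$. The MMSB-VAR(p) is the stationary solution of*
$$Y_t=\beta_0+\Phi_1Y_{t-1}+\dots+\Phi_pY_{t-p}+\epsilon_t ,$$
*where the $\epsilon_t$ are i.i.d. $N(0,\Sigma_\epsilon)$, independent of the graphs, and $\Sigma_\epsilon$ is positive definite.*

The Cauchy–Schwarz inequality gives $\|\Phi_l\|\le\phi_l$, so the process is stable.

For fixed $N$, the coefficients are almost sure limits of least squares estimates, and $A_1$ is the support of $\Phi_1$. The law of the process, including the randomness of the graphs, therefore determines $P$. It depends on $(\Pi,B,\nu)$ only through $P$. We call $(\Pi,B,\nu)$ *identified* if every triple with the same $P$ and a trial law in $\mathcal N$ has the form $(\Pi Q,Q'BQ,\nu)$.

### 3.2 Comparison between One Trial and Several Trials

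Equation (1) is unchanged when $(\Theta,B)$ is replaced by $(\Theta R,\,R^{-1}B(R^{-1})')$. Suppose that $\nu=\delta_1$ and that $\Pi$ has positive entries. Then every $R$ close to $I$ with $R\mathbf 1=\mathbf 1$ gives another valid model.

With several trials, the rows of $\Theta R$ must satisfy a nonlinear equation. Define
$$F_\nu(x)=\prod_{r_1:\,g_\nu(r_1)=x_1}\cdots\prod_{r_k:\,g_\nu(r_k)=x_k}(r_1+\dots+r_k-1), \tag{2}$$
where complex roots are counted with multiplicity.

The product is symmetric in each set of roots. Hence $F_\nu$ is a real polynomial in $x$, whose coefficients are polynomials in $\nu$ and $1/\nu_m$. It is invariant under permutations of the coordinates of $x$. Each of its $m^k$ factors grows at most like $\|x\|^{1/m}$, so its degree is at most $m^{k-1}$. Its complex zero set is exactly $\psi_\nu(H)$.

Thus $F_\nu(\theta_i)=0$ for every $i$. This restriction does not involve the unknown $\pi_i$, and we use it to determine $R$ and $\nu$.

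## 4 Algorithm

We take $k$, $p$ and an upper bound $\bar M$ on the number of trials as known, and put $h=\bar M^{k-1}$. Let $\mathcal N_L$ contain the laws in $\mathcal N$ that are supported on $\{1,\dots,\bar M\}$ and give mass at least $1/L$ to their largest support point. The parameter space is the compact set
$$\mathcal K=\{R:\|R\|\le L,\ \|R^{-1}\|\le L\}\times\mathcal N_L .$$

### 4.1 Step 1

The first step estimates $\Theta$ up to a linear map. Spectral methods usually rescale the rows of the eigenvector matrix to unit length, or divide them by the leading eigenvector (Jin, Ke and Luo, 2024). Either operation would erase the curvature. We multiply by the leading eigenvector instead, which undoes the degree normalization in Definition 2.

**Algorithm 1 (Embedding).**

Input: the panel.

1. Estimate $\Phi_1,\dots,\Phi_p$ by OLS with an intercept, and form $\hat\Phi^S=\sum_l(\hat\Phi_l+\hat\Phi_l')$.
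2. Let $\hat U$ hold orthonormal eigenvectors for its $k$ largest eigenvalues, in decreasing order.
3. Let $\hat x_i$ be the clipped version of $N\hat U_{i1}\hat U_{i\cdot}$.

Output: $\hat x_1,\dots,\hat x_N$.

### 4.2 Step 2

The second step fits equation (2). Its input is a linear functional $\Lambda$ on polynomials of degree at most $2h$. In the two-step algorithm, $\Lambda(f)=N^{-1}\sum_if(\hat x_i)$.

**Algorithm 2 (Surface fitting).**

Input: $\Lambda$.

1. Choose $(\hat R,\hat\nu)$ from a $1/N$-net of $\mathcal K$ to minimize
$$J(R,\tilde\nu)=\max_{|\alpha|\le h}\big|\Lambda\big(x^\alpha F_{\tilde\nu}(xR)\big)\big| .$$
2. For $y\in\mathbb R^k$, let $\mathrm{proj}(y)$ minimize $\|\psi_{\hat\nu}(s)-y\|$ over $s$ in a $1/N$-net of $\Delta$.

Output: $\hat R$, $\hat\nu$ and the map $\mathrm{proj}$.

The two-step estimate of $\pi_i$ is $\hat\pi_i=\mathrm{proj}(\hat x_i\hat R)$.

### 4.3 Refinement for Long Panels

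Powers of noisy points are biased, and averaging over the series does not remove the bias. In a long panel we can recover the graph itself and form nearly unbiased moments. We write $N=2n$; odd $N$ changes only the notation.

**Algorithm 3 (Debiased fitting).**

Input: the panel.

1. Put $e_N=\sqrt{\log N/T}+N/T$. Declare an edge where $|\hat\Phi_{1,ij}|$ exceeds $(e_N\max_{i',j'}|\hat\Phi_{1,i'j'}|)^{1/2}$. Split the resulting adjacency matrix into $n\times n$ blocks $A^{11},A^{12},A^{21},A^{22}$.
2. Take the $k$ leading orthonormal eigenvectors of $A^{22}+(A^{22})'$, multiply by $\sqrt n$ and clip the rows. Call the result $V$. Put $\hat d=\mathbf 1'A^{22}\mathbf 1/n$ and $\tilde X=A^{12}V/\hat d$.
3. Run Algorithm 2 with $\Lambda(1)=1$ and
$$\Lambda(x_{a_1}\cdots x_{a_u})=\frac1{n\hat d^{\,u}}\sum_{i=1}^n\ \sum_{j_1,\dots,j_u\text{ distinct}}\ \prod_{v=1}^uA^{12}_{ij_v}V_{j_va_v}. \tag{3}$$
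4. With $\hat S_{ab}=\Lambda(x_ax_b)$, set
$$\hat B=n^{-2}(\hat S\hat R)^{-1}\tilde X'A^{11}\tilde X\big((\hat S\hat R)^{-1}\big)' .$$
5. Apply $\mathrm{proj}$ to the rows of $\tilde X\hat R$ to get $\hat\pi_1,\dots,\hat\pi_n$. Let $\hat\Theta_1$ have rows $\psi_{\hat\nu}(\hat\pi_i)$, $i\le n$. Apply $\mathrm{proj}$ to the rows of $A^{21}\hat\Theta_1(\hat B\hat\Theta_1'\hat\Theta_1)^{-1}$ to get the remaining $\hat\pi_i$.

Output: $\hat\Pi$, $\hat B$ and $\hat\nu$.

For fixed $k$ and $\bar M$, all three algorithms run in polynomial time. The exponents are large, and our purpose is to show which rates are attainable.

## 5 Theoretical Analysis

### 5.1 Population Analysis

**Assumption 1.** *The true law $\nu$ belongs to $\mathcal N$, and $\nu\ne\delta_1$.*

**Lemma 1.** *Let Assumption 1 hold, let $\tilde\nu\in\mathcal N$ and let $R$ be real and invertible. If $F_{\tilde\nu}(\psi_\nu(s)R)=0$ for all $s$ in a nonempty open subset of $\Delta$, then $R$ is a permutation matrix and $\tilde\nu=\nu$.*

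The open set may be as small as we like and far from every vertex. A dimension count reduces it to finitely many points.

**Theorem 1.** *Let Assumption 1 hold. The following statements hold for all $\Pi$ outside a null subset of $\Delta^N$ and all admissible $B$.*

1. *If $N\ge k^2+q+1$, then $(\Pi,B,\nu)$ is identified.*
2. *If $k\le N<k^2$, then a continuum of pairs $(\tilde\Pi,\tilde B)$ gives the same $P$, even when $\nu$ is known.*
3. *Suppose instead that each series has its own fixed, unknown number of trials $M_i$, and that $M_i\ge2$ for at least $k^2+1$ series. Then $P$ determines every $M_i$, and determines $(\Pi,B)$ up to relabeling.*

With random trials, any positive probability of a second trial suffices. The classical model is thus the only member of the family that stays generically unidentified however many series are added.

### 5.2 Consistency of Step 1

We now observe one panel of length $T$ and let $N\to\infty$. The quantities $k,p,\nu,\phi_l,\underline u,\overline u$ are fixed.

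**Assumption 2.**

1. *The $\pi_i$ are i.i.d. from a fixed unknown law $\mu$ that dominates a positive multiple of the uniform law on some ball in $\Delta$.*
2. *$B=\rho B_0$, where $0<\rho\le1$, $B_0$ is fixed and admissible, and $B_0+B_0'$ is positive definite.*
3. *$d=N\rho$ satisfies $d/\log N\to\infty$.*

Assumption 2.1 covers every Dirichlet law and the uniform law on a tiny ball. It also covers their mixtures with laws on the faces of $\Delta$.

**Assumption 3.** *The eigenvalues of $\Sigma_\epsilon$ lie in $[c,C]$, and $N/T\to0$. The law $\nu$ is supported on $\{1,\dots,\bar M\}$. The constant $L$ exceeds a bound that depends only on the fixed parameters.*

**Lemma 2.** *Under Assumptions 1–3, there is a random matrix $G$ such that, with high probability, $\|G\|$, $\|G^{-1}\|$ and all $\|\theta_iG\|$ are at most $L$. Moreover,*
$$\frac1N\sum_{i=1}^N\|\hat x_i-\theta_iG\|^2=O_p\Big(\frac1d+\frac NT\Big).$$

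### 5.3 Consistency of Step 2

The next lemma is a quantitative form of Lemma 1. It shows that moment errors pass to the parameters without loss of rate.

**Lemma 3.** *Let Assumptions 1–3 hold and let $n\in\{N,N/2\}$. Suppose a random matrix $G$ satisfies $\|G\|,\|G^{-1}\|\le L$ with high probability, and that*
$$e=\max_{|\alpha|\le2h}\Big|\Lambda(x^\alpha)-\frac1n\sum_{i=1}^n(\theta_iG)^\alpha\Big|=o_p(1).$$
*Then, with high probability, the output of Algorithm 2 satisfies*
$$\min_Q\|G\hat R-Q\|+\|\hat\nu-\nu\|\le C(e+1/N).$$

**Theorem 2.** *Under Assumptions 1–3, the two-step algorithm satisfies*
$$\min_Q\frac1N\|\hat\Pi-\Pi Q\|_F^2+\|\hat\nu-\nu\|^2=O_p\Big(\frac1d+\frac NT\Big).$$

With fixed trials, $M$ is therefore found exactly with high probability. Suppose also that all nonzero $\pi_{ia}$ are at least a constant $\underline\pi>0$, and assign series $i$ to the groups with $\hat\pi_{ia}>\underline\pi/2$. A series with any wrong assignment has error at least $\underline\pi/2$. The fraction of such series is thus $O_p(1/d+N/T)$.

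### 5.4 Optimal Rates

**Theorem 3.** *Let Assumptions 1–3 hold, and let $T/(Nd+d^2\log N)\to\infty$. For some random $Q$, the output of Algorithm 3 satisfies*
$$\frac{\|\hat B-Q'BQ\|}{\rho}+\|\hat\nu-\nu\|=O_p\Big(\frac1{\sqrt{Nd}}\Big),\qquad \max_i\|\hat\pi_i-\pi_iQ\|=O_p\Big(\sqrt{\frac{\log N}d}\Big).$$
*The same bounds hold, with no condition on $T$, if $A_1$ is observed and used in place of the thresholded matrix.*

Under the lower bound $\underline\pi$, the assignment rule above is now correct for all series with high probability.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and put $\varepsilon=(Nd)^{-1/2}$. There is $c>0$ such that the following hold for all large $N$, every $T$, and all estimators that observe both the panel and the graphs.*

1. *Even if $B$, $\nu$ and $\mu$ are known, $\min_QN^{-1}\|\hat\Pi-\Pi Q\|_F^2\ge c/d$ with probability at least $c$.*
2. *Even if $\Pi$ and $\nu$ are known, the error in $B$ is at least $c\rho\varepsilon$ with probability at least $c$, under one of $B$ and $(1-\varepsilon)B$.*
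3. *With random trials, even if $\Pi$ and $B$ are known, the error in $\nu$ is at least $c\varepsilon$ with probability at least $c$, under one of $\nu$ and $(1-\varepsilon)\nu+\varepsilon\delta_1$.*

These bounds come from standard two-point arguments, and the first parallels Jin and Ke (2017). They show that the membership rate in Theorem 2 is optimal for $T\ge Nd$. They also show that the $N(k-1)$ unknown membership weights cost nothing in the rate for $B$.

## 6 An Example

Take $k=2$ and two trials, and write $\pi_i=(\frac12+t_i,\frac12-t_i)$. Then
$$\theta_i=\big(\tfrac34-t_i^2+t_i,\ \tfrac34-t_i^2-t_i\big),\qquad F_{\delta_2}(x)=(x_1-x_2)^2+2(x_1+x_2)-3 .$$
Any basis of the column space of $P$ has rows $x_i=\theta_iG$, with $G$ unknown. These rows lie on the parabola
$$(xu)^2+2xv=3,\qquad u=G^{-1}(1,-1)',\quad v=G^{-1}(1,1)' .$$
Five distinct points of a parabola determine it among all conics. Hence $5=k^2+1$ distinct series determine $u$ up to sign, and $t_i=x_iu/2$. The sign is the labeling of the groups.

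The example also shows why random trials require $k\ge3$. For a law on $\{1,2\}$, the coordinates of $\psi_\nu$ span the same space as $t$ and $1-\frac{4\nu_2}{2+\nu_2}t^2$. A small change in $\nu_2$ can then be offset by rescaling $t$.

## 7 Conclusion

The number of trials decides whether the MMSB-VAR(p) needs pure series. With one trial it does. With more, the curvature of the expected memberships identifies the model and supports estimation at the optimal rates.

Our constants depend on $\mu$ and $\nu$, and we have not treated sequences in which $\mu$ shrinks to a point or $\nu$ approaches $\delta_1$. We assume Gaussian innovations and do not claim that the term $N/T$ is optimal. Designs with finitely many distinct stickiness vectors, such as the simulations in Xu (2026), fall outside Assumption 2. Finally, a free degree parameter for each series would absorb the curvature, although Theorem 1 allows degree heterogeneity that arises from unequal numbers of trials.

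## Appendix A. Proof of Results

We write $g,\psi,m$ for the objects attached to $\nu$, and $\tilde g,\tilde\psi,\tilde m$ for those attached to $\tilde\nu$. On $H$, let $\partial_{ab}$ be the derivative in the direction that increases $s_a$ and decreases $s_b$ at unit speed.

We use the following observation twice. Let $k\ge3$, and suppose analytic functions satisfy $\sum_a\sigma_a(s_a)=\text{const}$ near a point of $H$. Then $\sigma_a'(s_a)=\sigma_b'(s_b)$. Since $s_a$ and $s_b$ vary independently,
$$\sigma_a(t)=\zeta t+\beta_a\quad\text{for all }a,\text{ with a common slope }\zeta. \tag{4}$$

**Lemma A.1.** *Suppose $\tilde g(\zeta t+\beta_a)=\lambda_ag(t)$ for $a=1,\dots,k$, with complex constants satisfying $\zeta\neq0$ and $\zeta+\sum_a\beta_a=1$. Then $\zeta=1$, $\beta_a=0$, $\lambda_a=1$ and $\tilde g=g$.*

*Proof of Lemma A.1.* Leading coefficients show that the $\lambda_a$ have a common value $\lambda$. A nonconstant polynomial has no nonzero period, so the $\beta_a$ have a common value $\beta=(1-\zeta)/k$.

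The map $t\mapsto\zeta t+\beta$ fixes $1/k$. Evaluating the identity and its derivative there gives
$$\lambda=\frac{\tilde g(1/k)}{g(1/k)}>0,\qquad \zeta=\frac{\lambda g'(1/k)}{\tilde g'(1/k)}>0 .$$
So $\beta$ is real and less than one. At $t=0$ we get $\tilde g(\beta)=0$, and monotonicity on $(-\infty,1)$ gives $\beta=0$. Hence $\zeta=1$, and $t=1$ gives $\lambda=1$. $\square$

For $s\in H$ and $x=\psi(s)$, one factor of (2) has $r=s$. Let $\kappa(s)$ be the product of the other factors.

**Lemma A.2.** *For every $\nu\in\mathcal N$ there are polynomials $K_1,\dots,K_k$ on $\mathbb C^k$, with sum $K$, such that*
$$K_a(\psi(s))=s_a\kappa(s),\qquad K(\psi(s))=\kappa(s)\qquad(s\in H).$$
*Moreover, $\kappa$ is not identically zero.*

*Proof of Lemma A.2.* Replace each factor of (2) by $\sum_aw_ar_a-1$. The product is a polynomial in $(x,w)$. Let $K_a$ be its derivative in $w_a$ at $w=(1,\dots,1)$. The two identities follow from the product rule.

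Suppose $k\ge3$ and $\kappa\equiv0$. Choose a point of $H$ at which no $g(s_a)$ is a critical value of $g$. Near it, the roots of $g(r)=g(s_a)$ are $m$ distinct analytic functions of $s_a$. Some factor of $\kappa$ vanishes identically there. So $\sum_a\sigma_a(s_a)=1$ for branches $\sigma_a$ that satisfy $g\circ\sigma_a=g$ and are not all the identity. This contradicts (4) and Lemma A.1.

If $k=2$, then $\nu=\delta_m$. The factors of $\kappa$ are $1-\zeta_1s_2-\zeta_2s_1$, where $(\zeta_1,\zeta_2)\ne(1,1)$ are $m$-th roots of unity. None vanishes identically on $H$. $\square$

*Proof of Lemma 1.* We first show that $R$ comes from an affine map of $H$.

The hypothesis is a polynomial identity, so it extends to $H$ and gives $\psi(H)R\subseteq\tilde\psi(H)$. Both sets are algebraic hypersurfaces. Both are irreducible, being polynomial images of $H$. They are therefore equal.

Apply Lemma A.2 to $\tilde\nu$. Since the two hypersurfaces are equal, $\tilde K(\psi(s)R)$ is not identically zero. The rational functions $\tau_b(s)=\tilde K_b(\psi(s)R)/\tilde K(\psi(s)R)$ on $H$ then satisfy
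$$\tilde g(\tau_b(s))=\sum_aR_{ab}\,g(s_a),\qquad \sum_b\tau_b(s)=1. \tag{5}$$

Write $\tau_b=u/v$ in lowest terms. Clearing denominators in (5) shows that $v$ divides $u^{\tilde m}$, so $\tau_b$ is a polynomial. Comparing degrees gives $\tilde m\deg\tau_b\le m$. Some $\tau_b$ is nonconstant, so $\tilde m\le m$. The same argument with $R^{-1}$ gives $m\le\tilde m$. Hence $\tilde m=m\ge2$, and every $\tau_b$ is affine.

For $k\ge3$, we next show that each column of $R$ has at most one nonzero entry.

*Case $k\ge3$, $m\ge3$.* Take distinct $a,a',a''$ and apply $\partial_{aa'}\partial_{aa''}$ to (5). A constant multiple of $\tilde g''(\tau_b(s))$ then equals $R_{ab}g''(s_a)$. If $R_{ab}\ne0$, the terms of highest degree show that the linear part of $\tau_b$ is a nonzero multiple of that of $s_a$. No two coordinates have proportional linear parts on $H$, so this happens for at most one $a$.

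*Case $k\ge3$, $m=2$.* Here $g(t)=\nu_2\{z^2-(z-t)^2\}$ with $z=(1+\nu_2)/(2\nu_2)\ge1$, and similarly for $\tilde g$. Put $y_a=z-s_a$. On $H$ we have $\sum_ay_a=kz-1\ne0$, so every affine function is a linear form in $y$. Write $\tilde z-\tau_b=\sum_a\lambda_ay_a$. Then (5) becomes, for some constant $\omega$,
$$\Big(\sum_a\lambda_ay_a\Big)^2=\frac{\nu_2}{\tilde\nu_2}\sum_aR_{ab}y_a^2+\omega\Big(\sum_ay_a\Big)^2 .$$
By homogeneity this holds for all $y$, so $\lambda_a\lambda_{a'}=\omega$ whenever $a\ne a'$. If $\omega\ne0$, then $k\ge3$ forces the $\lambda_a$ to be equal. Column $b$ of $R$ then vanishes, which is impossible. So $\omega=0$, and at most one $\lambda_a$ is nonzero. Since $R_{ab}=(\tilde\nu_2/\nu_2)\lambda_a^2$, the claim follows.

In both cases we may permute the columns to make $R$ diagonal. The terms of highest degree in (5) give $\tau_a(s)=\zeta_as_a+\beta_a$ with $\zeta_a\neq0$. Since $\sum_a\tau_a=1$ on $H$, the $\zeta_a$ have a common value $\zeta$, and $\zeta+\sum_a\beta_a=1$. Lemma A.1 gives $R=I$ and $\tilde g=g$, so $\tilde\nu=\nu$.

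*Case $k=2$.* Here $\tilde\nu=\nu=\delta_m$, and both $\tau_b$ are nonconstant.

Let $m\ge3$. Put $y_a=1-s_a$, so that $y_1+y_2=1$, and write $1-\tau_b$ as a linear form in $y$. By (5), its $m$-th power lies in the span of $y_1^m$, $y_2^m$ and $(y_1+y_2)^m$. By Vandermonde's determinant, the $m$-th powers of four pairwise nonproportional binary linear forms are independent. So each $1-\tau_b$ is a multiple of $y_1$ or of $y_2$. Their sum is $y_1+y_2$, so $\tau$ permutes the coordinates.

Let $m=2$, and write $s=(\frac12+t,\frac12-t)$ and $\tau_1=\frac12+\zeta t+\beta$. By (5), both $\zeta t+\beta$ and $\frac34-(\zeta t+\beta)^2$ lie in the span of $t$ and $\frac34-t^2$. Hence $\beta=0$ and $\zeta=\pm1$, and again $\tau$ permutes the coordinates.

Evaluating (5) at the vertices of $\Delta$ shows that $R$ is the same permutation. $\square$

The next lemma is the first-order version of Lemma 1.

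**Lemma A.3.** *Let Assumption 1 hold. Let $E$ be a $k\times k$ matrix and $\gamma$ a polynomial with $\gamma(0)=\gamma(1)=0$, where $\gamma=0$ if $k=2$. If*
$$\sum_a\frac{\sum_bE_{ba}\,g(s_b)-\gamma(s_a)}{g'(s_a)} \tag{6}$$
*vanishes as a rational function on $H$, then $E=0$ and $\gamma=0$.*

*Proof of Lemma A.3.* Let $k\ge3$, and let $z$ be the mean of the roots of $g'$. Choose a root $r\ne1-2z$. One exists, since otherwise all roots would equal $1/3$, whereas $g'(1/3)>0$.

Fix $a$, multiply (6) by $g'(s_a)$ and restrict to the slice $s_a=r$. No other denominator vanishes identically on this slice. Hence $\sum_{b\ne a}E_{ba}g(s_b)$ is constant on it.

- If $k\ge4$, apply $\partial_{bb'}\partial_{bb''}$ with $a,b,b',b''$ distinct. This gives $E_{ba}g''(s_b)=0$, so $E_{ba}=0$.
- If $k=3$, one derivative gives $E_{ba}g'(t)=E_{b'a}g'(1-r-t)$. Unless both coefficients vanish, comparing the means of the roots gives $z=1-r-z$, which we excluded.

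Thus $E$ is diagonal. The functions $\sigma_a=(E_{aa}g-\gamma)/g'$ now satisfy $\sum_a\sigma_a(s_a)=0$. By (4), $\sigma_a(t)=\zeta t+\beta_a$ with $\zeta+\sum_a\beta_a=0$. Since $\sigma_a(0)=0$, all $\beta_a$ vanish, and so does $\zeta$. Hence $\gamma=E_{aa}g$, and $t=1$ gives $E_{aa}=0$ and $\gamma=0$.

For $k=2$, put $t=1-s_1$. The hypothesis reads
$$\frac{E_{11}(1-t^m)+E_{21}(1-(1-t)^m)}{t^{m-1}}+\frac{E_{12}(1-t^m)+E_{22}(1-(1-t)^m)}{(1-t)^{m-1}}=0 .$$
There can be no pole at $0$ or $1$. This gives $E_{11}=E_{22}=0$ and, when $m\ge3$, also $E_{21}=E_{12}=0$. When $m=2$, what remains is $E_{21}(2-t)+E_{12}(1+t)=0$, with the same conclusion. $\square$

*Proof of Theorem 1.* For $N\ge k$, the matrix $\Theta$ has rank $k$ when its first $k$ rows are the vertices of $\Delta$. Its minors are polynomials in $\Pi$, so it has rank $k$ for almost every $\Pi$. We restrict attention to such $\Pi$ with positive entries.

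*Part 1.* Suppose $(\tilde\Pi,\tilde B,\tilde\nu)$ gives the same $P$. Since $P$ has rank $k$, we have $\tilde\Theta=\Theta R$ with $R$ invertible. Therefore
$$F_{\tilde\nu}(\psi(\pi_i)R)=0,\qquad i=1,\dots,N. \tag{7}$$

Fix $\tilde m$, which has countably many possible values. Consider the semialgebraic set of all $(R,\tilde\nu,\Pi)$ that satisfy (7), with $R$ invertible and $(R,\tilde\nu)$ not of the form $(Q,\nu)$. For each such $(R,\tilde\nu)$, Lemma 1 confines every $\pi_i$ to the zero set of a nonzero polynomial on $\Delta$. That zero set has dimension at most $k-2$. By (B1), the whole set has dimension at most
$$k^2+q+N(k-2)<N(k-1).$$
Its projection to $\Delta^N$ is null. Outside these projections, $R=Q$ and $\tilde\nu=\nu$. Since $g$ is injective on $[0,1]$, we get $\tilde\Pi=\Pi Q$, and then $\tilde B=Q'BQ$.

*Part 2.* For $R$ near $I$, the row $\theta_iR$ lies in $\psi(\Delta)$ exactly when $\sum_ag^{-1}((\theta_iR)_a)=1$. At $R=I$, the Jacobian of these $N$ equations has entries $g(\pi_{ib})/g'(\pi_{ia})$.

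By Lemma A.3, the $k^2$ analytic functions $g(s_b)/g'(s_a)$ are linearly independent. So the Jacobian has rank $N$ for some $\Pi$, and by analyticity for almost every $\Pi$. The implicit function theorem gives a manifold of solutions $R$ of dimension $k^2-N\ge1$. They give distinct matrices $\Theta R$, and $R^{-1}B(R^{-1})'$ is admissible for $R$ near $I$.

*Part 3.* Fix the competing numbers $\tilde M_i$, for which there are countably many choices. If $R$ is not a permutation matrix, Lemma 1 gives a nontrivial equation for each series with $M_i\ge2$. The count in Part 1, with $q=0$, shows that $R=Q$ for almost every $\Pi$. The sum $\sum_a\{1-(1-\theta_{ia})^{1/M}\}$ is strictly decreasing in $M$, and equals one at both $M_i$ and $\tilde M_i$. Hence $\tilde M_i=M_i$, and we conclude as before. $\square$

**Lemma A.4.** *Under Assumption 3, uniformly over the graphs,*
$$\|\hat\Phi_l-\Phi_l\|=O_p\big(\sqrt{N/T}\big),\qquad\max_{i,j}|\hat\Phi_{l,ij}-\Phi_{l,ij}|=O_p(e_N).$$

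*Proof of Lemma A.4.* We use the spectral density argument of Basu and Michailidis (2015). Condition on the weighted graphs. For $|z|=1$, the singular values of $I-\sum_l\Phi_lz^l$ lie in $[1-\phi,1+\phi]$. So the covariance matrix of any finite stretch of the process has eigenvalues in $[c,C]$. This includes the covariance $\Gamma$ of the stacked regressors.

Let $\xi_t$ be the column that stacks the regressors and $\epsilon_t$. For a unit vector $v$, the Gaussian vector $(v'\xi_t)_{t\le T}$ has covariance of norm at most $C$. Its sample variance has bias $O(1/T)$ and satisfies (B2). A union bound over a $1/4$-net of size $9^{N(p+1)}$ shows that the sample covariance of $\xi_t$ has spectral error $O_p(\sqrt{N/T})$.

Let $\hat C$ be the sample covariance between innovations and regressors, whose population value is zero. The OLS error is
$$\hat C\hat\Gamma^{-1}=\hat C\Gamma^{-1}+\hat C(\hat\Gamma^{-1}-\Gamma^{-1}).$$
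The two terms have norms $O_p(\sqrt{N/T})$ and $O_p(N/T)$. Each entry of the first is a bilinear form of the covariance error in fixed bounded vectors. Polarization, (B2) and a union bound show that its largest entry is $O_p(\sqrt{\log N/T})$. $\square$

*Proof of Lemma 2.* By Assumption 2.1, no nonzero polynomial on $\Delta$ vanishes $\mu$-almost everywhere. The functions $g(s_a)$ are linearly independent, so $\Theta'\Theta/N$ converges to a positive definite matrix. We condition on $\Pi$, on the event that $\Theta'\Theta/N$ has eigenvalues in $[c,C]$. Since $1\le\sum_a\theta_{ia}\le k$, we also have $c\rho\le P_{ij}\le C\rho$.

Define
$$\bar W=\tfrac12(\underline u+\overline u)(P+P'),\qquad \bar D=\mathrm{diag}(\bar W\mathbf 1),\qquad\Omega=\bar D^{-1/2}\bar W\bar D^{-1/2}.$$
The diagonal entries of $\bar D$ are of order $d$, and the entries of $\Omega$ are of order $1/N$. The matrix $\Omega$ is positive semidefinite of rank $k$, with nonzero eigenvalues at least $c$. It is similar to the stochastic matrix $\bar D^{-1}\bar W$, whose entries are at least $c/N$. So its largest eigenvalue is one and the next is at most $1-c$. Its leading unit eigenvector $u$ is proportional to $\bar D^{1/2}\mathbf 1$.

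By (B3), $\|W_l+W_l'-\bar W\|=O_p(\sqrt d)$. Put $\Xi=(\bar DD_l^{-1})^{1/2}$. Bernstein's inequality gives $\|\Xi-I\|=o_p(1)$. Each ratio $D_{l,ii}/\bar D_{ii}$ has mean one and variance $O(1/d)$. Hence
$$\|(\Xi-I)\Omega\|_F^2\le\frac CN\sum_i(\Xi_{ii}-1)^2=O_p(1/d).$$
Now
$$\Phi_l+\Phi_l'=\phi_l\,\Xi\big\{\Omega+\bar D^{-1/2}(W_l+W_l'-\bar W)\bar D^{-1/2}\big\}\Xi .$$
With Lemma A.4, this gives $\|\hat\Phi^S-\phi\Omega\|=O_p(\eta)$, where $\eta=d^{-1/2}+(N/T)^{1/2}$.

By (B4), there is an orthonormal basis $U$ of the range of $\Omega$, and a choice of sign for $u$, such that
$$\|\hat U-U\|_F+\|\hat U_{\cdot1}-u\|=O_p(\eta).$$
The range of $\Omega$ is that of $\bar D^{-1/2}\Theta$. Therefore $N\,\mathrm{diag}(u)U=\Theta G$ for some $G$. Since $\sqrt N|u_i|\in[c,C]$, the singular values of $G$ lie in $[c,C]$. The rows of $\sqrt NU$ and $\Theta G$ are bounded. None of these bounds involves $L$, so we may take $L$ larger than all of them.

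Finally, let $b_i=\sqrt N(|\hat U_{i1}-u_i|+\|\hat U_{i\cdot}-U_{i\cdot}\|)$. If $b_i\le1$, then $\|\hat x_i-\theta_iG\|\le Cb_i$, because clipping is nonexpansive and fixes $\theta_iG$. If $b_i>1$, the same distance is at most $2L\le2Lb_i$. Summing the squares proves the lemma. $\square$

*Proof of Lemma 3.* Let $\mathcal P=\{f\circ\psi:\deg f\le h\}$. This is a finite-dimensional space on which $\|\cdot\|_{L^2(\mu)}$ is a norm. Put $\Psi(R,\tilde\nu)=F_{\tilde\nu}(\psi(\cdot)R)\in\mathcal P$. We claim that
$$\|\Psi(R,\tilde\nu)\|_{L^2(\mu)}\ge c\Big(\min_Q\|R-Q\|+\|\tilde\nu-\nu\|\Big) \tag{8}$$
whenever $\|R\|,\|R^{-1}\|\le L^2$ and $\tilde\nu\in\mathcal N_L$.

The set $\mathcal N_L$ is a finite union of disjoint compact sets, one for each $\tilde m$, and $\Psi$ is smooth on each. Differentiate $\Psi$ at $(I,\nu)$ in a direction $(E,\dot\nu)$, where $\sum_j\dot\nu_j=0$, and $\dot\nu=0$ for fixed trials. The corresponding change in $g$ is $\gamma(t)=-\sum_j\dot\nu_j(1-t)^j$, which vanishes at $0$ and $1$.

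At a generic $s$, the roots in (2) are simple and move smoothly. The root $r_a=s_a$ has derivative $\{(\psi(s)E)_a-\gamma(s_a)\}/g'(s_a)$. The derivative of $\Psi$ is therefore $\kappa(s)$ times (6). It is injective by Lemmas A.2 and A.3. So (8) holds near $(I,\nu)$ and, by the symmetry of $F_{\tilde\nu}$, near each $(Q,\nu)$. Elsewhere it follows from Lemma 1 and compactness.

The polynomials $x^\alpha F_{\tilde\nu}(xR)$ in Algorithm 2 have degree at most $2h$. Their coefficients are bounded and Lipschitz on $\mathcal K$. Since $F_\nu(\theta_i)=0$, we have $J(G^{-1},\nu)\le Ce$, and hence $J(\hat R,\hat\nu)\le C(e+1/N)$.

Let $\hat f=\Psi(G\hat R,\hat\nu)$. A monomial in $\theta$ is a combination of monomials of the same degree in $\theta G$, with bounded coefficients. It follows that
$$\Big|\frac1n\sum_{i=1}^n\theta_i^\alpha\hat f(\pi_i)\Big|\le C(e+1/N),\qquad|\alpha|\le h. \tag{9}$$

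Choose a basis of $\mathcal P$ among the functions $\psi^\alpha$. Its empirical Gram matrix converges to a positive definite limit. By (9), this matrix times the coefficient vector of $\hat f$ has norm at most $C(e+1/N)$. So $\|\hat f\|_{L^2(\mu)}\le C(e+1/N)$ with high probability, and (8) completes the proof. $\square$

*Proof of Theorem 2.* Let $s,\tilde s\in\Delta$ and $\tilde\nu\in\mathcal N_L$. If $\min(s_a,\tilde s_a)\le1/2$, then
$$|\tilde g(s_a)-\tilde g(\tilde s_a)|\ge2^{1-\bar M}|s_a-\tilde s_a| .$$
At most one coordinate fails this condition, and its difference is minus the sum of the other differences. Hence $\|s-\tilde s\|\le C\|\tilde\psi(s)-\tilde\psi(\tilde s)\|$. By the definition of $\mathrm{proj}$ and the triangle inequality,
$$\|\mathrm{proj}(y)-s\|\le C\big(\|y-\psi(s)\|+\|\hat\nu-\nu\|+1/N\big). \tag{10}$$

Monomials are Lipschitz on the ball of radius $L$. So Lemma 2 gives $e=O_p(\eta)$ in Lemma 3, and $\|G\hat R-Q\|+\|\hat\nu-\nu\|=O_p(\eta)$ for some $Q$. Moreover,
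$$\|\hat x_i\hat R-\psi(\pi_iQ)\|\le L\|\hat x_i-\theta_iG\|+C\|G\hat R-Q\|.$$
Insert this in (10), square, and average over $i$. $\square$

*Proof of Theorem 3.* Put $\varepsilon=(Nd)^{-1/2}$ and $\omega=\sqrt{\log N/d}$. Then $1/N\le\varepsilon\le\omega$.

*The graph.* With high probability, all nonzero entries of $\Phi_1$ are of order $1/d$. The condition on $T$ says that $de_N\to0$. By Lemma A.4, the threshold is of order $(e_N/d)^{1/2}$. This is of larger order than $e_N$ and of smaller order than $1/d$. So thresholding returns $A_1$ with high probability, and it suffices to analyze the algorithm run on $A_1$. Its four blocks are independent given $\Pi$.

*The moments.* Let $\Theta_1,\Theta_2$ be the two halves of $\Theta$. The conditional mean of $A^{22}+(A^{22})'$ is positive semidefinite of rank $k$, with nonzero eigenvalues of order $d$. By (B3) and (B4),
$$\|V-\Theta_2G_2\|_F=O_p\big(\sqrt{n/d}\big)$$
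for a matrix $G_2$ with singular values in $[c,C]$. For $L$ large, clipping only reduces this error. Also, $\hat d$ is of order $d$ with high probability. Hence
$$G=B\Theta_2'V/\hat d$$
has singular values in $[c,C]$ with high probability, with constants free of $L$.

Condition on $\Pi$ and $A^{22}$, on these events. The rows $\tilde x_i$ of $\tilde X$ are independent, with means $x_i=\theta_iG$ and variances $O(1/d)$.

Consider the inner sum in (3) for a fixed $i$, divided by $\hat d^{\,u}$. Its mean differs from $x_{ia_1}\cdots x_{ia_u}$ only by the tuples with a repeated index. There are $O(n^{u-1})$ of them, each contributing $O(n^{-u})$. So the bias is $O(1/n)$.

For the variance, expand in the centered edge variables of row $i$. Their products over distinct sets of columns are orthogonal. A set of size $v\ge1$ has coefficient $O(d^{-v})$, and its product has variance $O(\rho^v)$. The variance is thus at most
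$$C\sum_{v=1}^un^v\rho^vd^{-2v}=O(1/d).$$
Averaging over the $n$ independent rows gives $e=O_p(\varepsilon)$. By Lemma 3, for some $Q$,
$$\|G\hat R-Q\|+\|\hat\nu-\nu\|=O_p(\varepsilon). \tag{11}$$

*The matrix $B$.* Let $X=\Theta_1G$, $S=X'X/n$ and $B_G=G^{-1}B(G^{-1})'$. The eigenvalues of $S$ lie in $[c,C]$, and both $\hat S$ and $\tilde X'X/n$ equal $S+O_p(\varepsilon)$.

Given $\Pi$ and the other blocks, $A^{11}$ has mean $XB_GX'$. Each entry of $\tilde X'A^{11}\tilde X/n^2$ has conditional variance at most
$$C\rho\|\tilde X\|_F^4/n^4=O_p(\rho^2\varepsilon^2).$$
So $\tilde X'A^{11}\tilde X/n^2=SB_GS+O_p(\rho\varepsilon)$. With (11),
$$\hat B=(G\hat R)^{-1}B\big((G\hat R)^{-1}\big)'+O_p(\rho\varepsilon)=Q'BQ+O_p(\rho\varepsilon).$$

*The memberships.* Each coordinate of $\tilde x_i-x_i$ is a sum of independent centered terms bounded by $C/d$, with total variance $O(1/d)$. Bernstein's inequality gives $\max_i\|\tilde x_i-x_i\|=O_p(\omega)$. By (10) and (11), the uniform bound holds for $i\le n$. The rows of $\hat\Theta_1$ are then uniformly within $O_p(\omega)$ of those of $\Theta_1Q$.

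The matrix $\hat\Theta_1$ has bounded entries and is independent of $A^{21}$ given $\Pi$. By Bernstein's inequality, the rows of $A^{21}\hat\Theta_1$ are uniformly within $O_p(d\omega)$ of those of
$$(\Theta_2Q)\,\big\{Q'BQ\,(\Theta_1Q)'\hat\Theta_1\big\}.$$
The matrix in braces has singular values of order $d$, and differs from $\hat B\hat\Theta_1'\hat\Theta_1$ by $O_p(d\omega)$. Multiplying by the inverse of the latter and applying (10) gives the bound for $i>n$. $\square$

*Proof of Theorem 4.* Given the binary graphs, the law of the weights and the panel does not involve $(\Pi,B,\nu)$. It therefore suffices to compare laws of the graphs.

All edge probabilities lie in $[c\rho,1-c]$. Changing one by $O(\rho\delta)$ contributes $O(\rho\delta^2)$ to the Kullback–Leibler divergence.

In Parts 2 and 3, the divergence is $O(N^2\rho\varepsilon^2)=O(1)$. The two values of $\|B\|$ differ by at least $c\rho\varepsilon$, whatever the labeling. The two trial laws differ by at least $c\varepsilon$. Both claims follow from (B5).

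For Part 1, shrink the ball in Assumption 2.1 so that one coordinate, say the first, is largest throughout it. Let $O$ be the concentric ball of half the radius. Put $\delta=d^{-1/2}$ and $v=(1,-1,0,\dots,0)$, and define
$$\mathcal E_i=\big\{|\max_a\hat\pi_{ia}-\max_a\pi_{ia}|\ge\delta/2\big\}.$$

Fix the other rows of $\Pi$ and a point $s\in O$. Moving $\pi_i$ from $s$ to $s+\delta v$ changes $O(N)$ edge probabilities by $O(\rho\delta)$, so the divergence is $O(1)$. By (B5), the two probabilities of $\mathcal E_i$ sum to at least a positive constant. Integrating over $s$ and the other rows gives $\mathbb P(\mathcal E_i)\ge c_1>0$.

The fraction of indices for which $\mathcal E_i$ occurs is then at least $c_1/2$ with probability at least $c_1/2$. On $\mathcal E_i$, we have $\|\hat\pi_i-\pi_iQ\|\ge\delta/2$ for every $Q$. This proves the claim. $\square$

## Appendix B. Supplementary Material

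Besides textbook facts, the proofs use the following published results.

**(B1)** (Bochnak, Coste and Roy, 1998, Sections 2.8 and 9.3.) Projection does not increase the dimension of a semialgebraic set. If a semialgebraic set projects into a semialgebraic set of dimension $a$, with fibers of dimension at most $b$, then its dimension is at most $a+b$.

**(B2)** (Rudelson and Vershynin, 2013, Theorem 1.1.) Let $y\in\mathbb R^T$ be a centered Gaussian column vector whose covariance has norm at most $C$, and let $\|E\|\le1$. Then
$$\mathbb P\big(|y'Ey-\mathbb E(y'Ey)|>Tx\big)\le2e^{-cT\min(x,x^2)}.$$

**(B3)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $E$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. Suppose $|E_{ij}|\le b$ and $\max_i\sum_j\mathbb E(E_{ij}^2)\le\sigma^2$. Then
$$\mathbb P(\|E\|\ge C\sigma+x)\le Ne^{-cx^2/b^2}.$$

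**(B4)** (Yu, Wang and Samworth, 2015, Theorem 2.) Let $U$ and $\hat U$ hold the $j$ leading orthonormal eigenvectors of symmetric matrices $S$ and $\hat S$. Suppose the $j$-th and $(j+1)$-th largest eigenvalues of $S$ differ by $\gamma>0$. Then, for some orthogonal $O$,
$$\|\hat U-UO\|_F\le2^{3/2}\sqrt j\,\|\hat S-S\|/\gamma .$$

**(B5)** (Tsybakov, 2009, Lemma 2.6.) For probability laws $\mathbb P_0,\mathbb P_1$ and any event $\mathcal E$,
$$\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_1)}.$$
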